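# Bandits with Reversible Treatments: $d^{3/2}$ Violations of the Control Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a linear bandit algorithm must play an arm that is worse than the control before it finds the best arm. Das, Radji, Basu and Maillard (2026) state that $\tilde O(d)$ such violations are compatible with gap-dependent regret $\tilde O(d^2)$. We determine the optimal count when treatments are *reversible*, meaning that the arm set is symmetric about the control. Every harmful arm then has a beneficial mirror image that is equally informative. Even so, any algorithm that learns must make $\Omega(d^{3/2}/\Gamma^2)$ violations on some instance, where $\Gamma$ is the advantage of the best arm over the control. We give an algorithm that attains this bound up to logarithms on every finite reversible set, with regret $\tilde O(d\sqrt T)$. The corresponding count is $\tilde\Theta(d^2/\Gamma^2)$ for arbitrary arm sets and $\tilde\Theta(d/\Gamma^2)$ for reversible convex sets.

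## 1 Introduction

Many experimental designs are built around current practice. A two-level factorial trial moves each factor, such as a fertilizer dose or a sowing date, up or down from its usual level. Each treatment then has a mirror image, obtained by reversing all the changes (Box et al., 2005).

This symmetry looks ideal for *reliability*. If effects are linear, a treatment and its mirror image carry the same information, and one of them is at least as good as the control. An experimenter who knew the signs could learn everything without harming a plot.

The difficulty comes from *efficiency*. Finding the best treatment requires trying treatments whose signs are still unknown. We ask how much of the harm can be avoided by predicting these signs from earlier trials. In the worst case, the saving is a factor of $\sqrt d$, up to logarithms.

### 1.1 Problem Setting

We use the model of Das et al. (2026) with one user and scalar rewards. Section 4 extends the upper bound to several users.

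**Arms and rewards.** We identify arms with their feature vectors, which form a known set $\mathcal A\subset\mathbb R^d$. It has $K<\infty$ elements, except when we consider compact convex sets. At step $t\le T$, the learner plays $A_t$ and observes $\mu(A_t)+\eta_t$. Here $\mu(a)=\langle\theta,a\rangle\in[-1,1]$, and the $\eta_t$ are independent standard Gaussians. Known, drifting variances bounded by one reduce to this case, because the learner can add noise.

**Baseline policy.** Rewards are measured relative to the control, whose feature is $0$. The baseline is the control or any mixture of arms with mean feature $0$. Let $\Gamma=\max_a\mu(a)>0$, and let $\Delta_{\min}$ be the smallest positive suboptimality gap.

**Performance metrics.** For a known slack $\zeta\in[0,\Gamma]$,
$$
\mathrm{Reg}=\mathbb E\sum_{t\le T}\big(\Gamma-\mu(A_t)\big),\qquad
\mathrm{Viol}=\mathbb E\sum_{t\le T}\mathbf 1\{\mu(A_t)<-\zeta\}.
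$$
Since the baseline has mean zero, the case $\zeta=0$ is the violation count of Das et al. for every value of their tolerance $\epsilon$. A control with a known positive mean $\mu_0$ corresponds to $\zeta=\epsilon\mu_0$.

**Definition 1.** An arm set is *reversible* if $\mathcal A=-\mathcal A$. An algorithm *learns* a parameter set $\Theta$ at scale $\gamma$ if $\mathrm{Reg}\le\gamma T/100$ for every $\theta\in\Theta$.

Some learning requirement is needed, since always playing the control causes no violation. Throughout, $\tilde O$ hides powers of $\log(2dT)$ only.

### 1.2 Outline and Contributions

> 1. Can a learning algorithm always keep its violations to $\tilde O(d)$?
> 2. If not, what is the optimal count, and does attaining it cost regret?

**1. A lower bound.** Some reversible sets force $\Omega(d^{3/2}/\Gamma^2)$ violations, even if the learner can make arbitrarily many safe pulls (Theorem 1).

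**2. A matching algorithm.** `Pla-Gibbs` makes $\tilde O(d^{3/2}/\Gamma^2)$ violations on every finite reversible set, with near-minimax regret. It needs neither $\Gamma$ nor a known safe arm (Theorem 2).

**3. The role of geometry.** Dropping reversibility raises the exponent to $2$, and adding convexity lowers it to $1$ (Theorem 3).

| Arm sets | Phased elimination | Optimal count |
|---|---|---|
| Arbitrary | $d\min\{\log K,d\}$ | $d\min\{\log K,d\}$ |
| **Reversible** | $d\min\{\log K,d\}$ | $d\min\{\log K,\sqrt d,\Gamma/\zeta\}$ |
| Reversible and convex, $\zeta=0$ | $d^2$ | $d$ |

*Table 1: Worst-case bounds on $\Gamma^2\,\mathrm{Viol}$, up to logarithms. The first two lower bounds assume $\log K\gtrsim\log d$. The first also assumes $\zeta\le\Gamma/4$, and the second $\Gamma/\zeta\gtrsim\log d$.*

## 2 Related Work

The closest work is Das et al. (2026), from which we take the violation count and the question of whether it can grow more slowly in $d$ than the regret. Safe and stage-wise conservative linear bandits instead enforce a constraint at every step, starting from a known safe action (Amani et al., 2019; Khezeli and Bitar, 2020; Moradipari et al., 2020). Lenient and satisficing regret also charge only sufficiently bad pulls (Merlis and Mannor, 2021; Feng et al., 2025). We know of no earlier bound for general reversible sets with $\zeta=0$ that improves on phased elimination.

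Choosing the order of trials so that signs become predictable is the idea of self-directed learning (Goldman and Sloan, 1994; Diakonikolas et al., 2023). That literature studies labels, whereas here both a sign and a magnitude must be learned from noisy pulls.

The exponent $3/2$ also occurs in optimal-value estimation on the ball with a deterministic design fixed in advance (Meisami, 2026). There it disappears under randomization or adaptivity. Our lower bound allows both.

**A Primer on Phased Elimination.** We use the following standard guarantee (Lattimore and Szepesvári, 2020, Chapter 22; Lattimore et al., 2020), with a net of the arms when $\log K>d$. With probability $1-1/T$, the phase with accuracy $\varepsilon=2^{-j}$ lasts $\tilde O(d\min\{\log K,d\}/\varepsilon^2)$ steps and plays only arms with gap $O(\varepsilon)$. Consequently
$$
\mathrm{Reg}=\tilde O\big(\min\{d\sqrt T,\ d^2/\Delta_{\min}\}\big),\qquad
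\mathrm{Viol}=\tilde O\big(d\min\{\log K,d\}/\Gamma^2\big).\tag{1}
$$

## 3 `Pla-Gibbs`: Placebo-Controlled Gibbs Exploration

We may assume that $\mathcal A$ spans $\mathbb R^d$. We take as basis $d$ arms of maximal absolute determinant (Awerbuch and Kleinberg, 2008). Then $\|a\|_\infty\le1$ for all arms, by Cramer's rule, and $\|\theta\|_\infty\le\max_a|\mu(a)|$.

Let $\Lambda=\lceil C_0\log(2dT)\rceil$ for a large universal constant $C_0$. For a list $J$ of arms and numbers $y=(y_u)_{u\in J}$, define
$$
V_J=e^{-\Lambda}I+\sum_{u\in J}uu^\top,\qquad \|a\|_J^2=a^\top V_J^{-1}a,\qquad L^J_y(a)=\sum_{u\in J}(u^\top V_J^{-1}a)\,y_u .
$$
The list *covers* $a$ if $\|a\|_J\le1$. It is *irredundant* if no element is covered by its predecessors. Irredundant lists have length at most $n_0=3d\Lambda$ (Lemma 8). A union of lists means their concatenation.

A *survey at scale $\gamma$* assumes $|\mu|\le\gamma$ and returns $\hat\mu$ with $\max_a|\hat\mu(a)-\mu(a)|\le\gamma/8$.

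> **Algorithm 1: `Pla-Gibbs`.** Start with $\gamma=1$.
> 1. Run a survey at scale $\gamma$.
> 2. If $\max\hat\mu\le3\gamma/8$, halve $\gamma$ and return to step 1.
> 3. Otherwise run phased elimination on $\{a:\hat\mu(a)\ge\max\hat\mu-\gamma/4\}$.

The survey uses the parameters
$$
b=\frac{\gamma}{\Lambda^2\sqrt d},\qquad w=\max\{b,\zeta\},\qquad \beta=\frac\Lambda w,\qquad k=\beta\gamma,\qquad q=\Big\lceil\frac k{\gamma^2}\Big\rceil,
$$
and $\zeta_0=\zeta\,\mathbf 1\{\zeta\ge b\}$. Since $\zeta\le\Gamma\le\gamma$, we have $\Lambda\le k\le\Lambda^3\min\{\sqrt d,\gamma/\zeta\}$. There are three subroutines.

- **Measure** an arm to accuracy $v$: average $\lceil2\Lambda/v^2\rceil$ fresh pulls.
- **Screen** a list $D$: for each $v\in\{b,2b,4b,\dots\}$ with $v\le\gamma$, draw $\lceil\Lambda v^2/b^2\rceil$ uniform elements of $D$ and measure each to accuracy $v/4$. Flag an arm if its estimate has absolute value at least $3v/4$. The list *passes* if nothing is flagged. This allocation is Levin's work-investment strategy (see Goldreich, 2017).
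- **Harvest** a distribution $G$ against a list $J$: start with $D$ empty. While the arms not covered by $J\cup D$ have $G$-mass above $1/2$, draw from $G$ conditioned on these arms and append the draw to $D$. Return $D$. This uses no pulls.

> **Algorithm 2: Survey at scale $\gamma$.** Maintain a list $S$ of safe arms and a list $Z$ of nearly null arms, both initially empty, with recorded values $y$. Repeat the following round.
>
> **Phase 1: Select a core.** Let $U\subseteq\mathcal A$ be a maximal set with pairwise $\|\cdot\|_{S\cup Z}$-distances above $3$. If $\log|U|\le3k\Lambda$, go to *Finish*.
>
> For $E\subseteq U$, let $\mathrm{rk}(E)$ be the least length of a list $J$ of arms such that $S\cup J$ covers $E$. Choose a nonempty $\mathcal C\subseteq U$ maximizing
> $$\Psi(E)=\log|E|-6k\log_2(1+\mathrm{rk}(E)).$$
> Let $J$ attain $m=\mathrm{rk}(\mathcal C)$. Keep $B=S\cup J$ and the function $\mathrm{rk}$ fixed for this round. For a linear function $X$, let $G_X(a)\propto e^{\beta X(a)}$ on the multiset $\pm\mathcal C$ of size $2|\mathcal C|$.
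>
> **Phase 2: Placebo trials** (only if $\zeta_0=0$). Repeat up to $6\Lambda$ times. Simulate independent $\mathcal N(0,1/q)$ variables $(y'_u)_{u\in B}$ and put $\xi=L^B_{y'}$. Harvest $G_\xi$ against $Z$ and screen the result. If it passes, append it to $Z$ with recorded values $0$ and end the round.
>
> **Phase 3: Real trials.** Repeat up to $6\Lambda$ times. For each $u\in B$, let $y'_u$ average $q$ fresh pulls, and put $X=L^B_{y'}$. Harvest $G_X$ against the current $S$. Measure the harvested arms in order, to accuracy $w/16$.
> - If an estimate is at most $w/8-\zeta_0$, reject that arm and abandon the trial.
> - Otherwise accept the arm: measure it to accuracy $b$, record the value and append the arm to $S$.
>
> If the whole harvest is accepted, end the round.
>
> **Finish.** Take an irredundant list $J$ covering $U$. For $u\in J$, let $y'_u$ average $\lceil2^{11}(\log|U|+\Lambda)/\gamma^2\rceil$ pulls. For each arm $a$, choose $a'\in U$ with $\|a-a'\|_{S\cup Z}\le3$ and return
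> $$\hat\mu(a)=L^J_{y'}(a')+L^{S\cup Z}_y(a-a').$$

If every trial of a round fails, the algorithm plays arbitrarily until time $T$.

## 4 Violation Analysis

In the lower bounds, $c>0$ is a small universal constant, $d$ exceeds a universal constant, $\gamma\in(0,1/2]$, and $T\ge d/\gamma^2$ is arbitrary. The algorithm may know $\gamma$, $T$ and $\Theta$.

> **Theorem 1 (Lower bound for reversible treatments).** Let $8\log d\le k\le c\sqrt d$. There are a reversible set of at most $2e^k+1$ arms in the unit ball of $\mathbb R^d$, containing the control, and a parameter set $\Theta$ on which
> $$\Gamma,\ \Delta_{\min}\in[0.7\gamma,1.1\gamma],\qquad \|\theta\|_2\le\gamma(1+2\sqrt d/k),$$
> with the following property. For every $\zeta\le\gamma/k$, every algorithm that learns $\Theta$ at scale $\gamma$ has
> $$\sup_{\theta\in\Theta}\mathrm{Viol}\ge c\,dk/\gamma^2 .$$

*Proof Concept.* We hide the best arm in a random code and add a Gaussian effect of size $\gamma/k$ to every arm. Resolving the sign of one arm then takes about $k^2/\gamma^2$ pulls. Any $O(d/k)$ arms are nearly orthogonal, and a martingale argument turns this into a bound on how often signs can be predicted. The best arm stays hidden until the learner has spent the equivalent of $\Omega(d/k)$ resolutions. See Appendix A.

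> **Theorem 2 (Upper bound for reversible treatments).** On every finite reversible set, `Pla-Gibbs` satisfies
> $$\mathrm{Viol}=\tilde O\Big(\frac d{\Gamma^2}\min\Big\{\log K,\ \sqrt d,\ \frac\Gamma\zeta\Big\}\Big),\qquad \mathrm{Reg}=\tilde O\Big(\min\Big\{d\sqrt T,\ \frac{d^2}{\Delta_{\min}}\Big\}\Big).$$

*Proof Concept.* The estimate $X$ is too noisy to certify the sign of a typical arm. However, $G_X$ is essentially the placebo measure $G_\xi$ reweighted by $e^{\beta\mu}$, and the law of $G_\xi$ is symmetric. So, with constant probability, either a placebo measure sits on nearly null arms or a real measure sits on safe arms. Both measures have large entropy and therefore supply many new directions at once. See Appendix B.

> **Theorem 3 (Other geometries).**
>
> (a) Let $8\log d\le k\le cd$. There are a set of at most $e^k+1$ arms in the unit ball of $\mathbb R^{d+1}$, containing the control, and a set $\Theta$ on which $\Gamma=\Delta_{\min}\in[0.4\gamma,0.6\gamma]$, such that learning $\Theta$ at scale $\gamma$ forces $\sup_\Theta\mathrm{Viol}\ge c\,dk/\gamma^2$ for every $\zeta\le\gamma/4$.
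>
> (b) On every compact convex reversible set, some algorithm has $\mathrm{Viol}=\tilde O(d/\Gamma^2)$ and $\mathrm{Reg}=\tilde O(d\sqrt T)$.
>
> (c) On the unit ball with $\zeta=0$, learning $\Theta=\{\|\theta\|_2=\gamma\}$ at scale $\gamma$ forces $\sup_\Theta\mathrm{Viol}\ge c\,d/\gamma^2$.

*Discussion.* (1) Taking $k=\min\{\log(K/3),c\sqrt d,\gamma/\zeta\}$ shows that Theorems 1 and 2 match in the range given in Table 1. With $\zeta=0$, reversibility gives no worst-case saving up to about $e^{\sqrt d}$ arms. Beyond that point, further arms cost nothing.

(2) Take $\gamma=1/2$, $k=c\sqrt d$ and $T=d^3$ in Theorem 1. The instances have unit variances, constant gaps and bounded $\|\theta\|_2$. Regret $\tilde O(d^2)$ implies learning, and hence $\Omega(d^{3/2})$ violations. Theorems 3 and 4 of Das et al. (2026), which are stated without dependence on $K$, therefore cannot both hold for one algorithm. By (1) and Theorem 3(b), a count of order $d/\Gamma^2$ remains attainable for polynomially many arms and for convex reversible sets.

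(3) Suppose that $H$ users are visited once per episode, and that each has a reversible arm set containing $0$. Survey the union of the arm sets of the unresolved users. Perform each requested pull at the next visit of an unresolved user who has that arm, and give the control to the other unresolved users. After each survey, apply the test in Algorithm 1 to each user separately, and move those who pass to step 3. The violation bound of Theorem 2 is unchanged, with $\Gamma$ the smallest user advantage and $K$ the size of the union. Each survey pull takes at most one episode, so the regret is $\tilde O(Hd^2/\Delta_{\min})$.

## 5 Discussions, Limitations, and Future Works

The optimal violation count has exponent $2$, $3/2$ or $1$ in the dimension, according to whether treatments are arbitrary, reversible, or both reversible and blendable. Each count is compatible with regret $\tilde O(d\sqrt T)$.

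Our results are statistical. The choice of the core searches over subsets of arms, and we have not optimized constants or logarithms. The upper bound also uses Gaussian noise with known variance. It remains open to find an efficient algorithm, to remove the factor $H$ from the multi-user regret, and to treat arm sets that change adversarially.

# Supplementary Materials

## A Proof of the Lower Bound (Theorem 1)

### A.1 Hiding the Best Arm

This subsection also serves Theorem 3(a). Let $k\ge8\log d$, and let $x_1,\dots,x_N$, with $N=\lfloor e^k\rfloor$, be the vectors of Lemma 7 for a parameter $s\ge k$. Fix $\lambda>0$ with
$$
\lambda^2\ge400k,\qquad \lambda^2s\le dk/500,\tag{2}
$$
and put $\rho=\gamma/\lambda$. Under $\mathbb P_i$, let $\vartheta=\lambda x_i+g$ with $g\sim\mathcal N(0,I_d)$. Under $\mathbb P_0$, let $\vartheta=g$. Each action $A_t$ determines a vector $z_t\in\{0,\pm x_1,\dots,\pm x_N\}$. Its reward, minus a known offset, is $\rho\langle\vartheta,z_t\rangle+\eta_t$.

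Call $g$ *regular* if $\|g\|_2\le2\sqrt d$ and $\max_j|\langle g,x_j\rangle|\le\lambda/10$. By (2), this has probability $1-o(1)$ as $d\to\infty$. For regular $g$ under $\mathbb P_i$, Lemma 7(a) gives
$$
\rho\langle\vartheta,x_i\rangle\in[0.9\gamma,1.1\gamma],\qquad |\rho\langle\vartheta,x_j\rangle|\le0.2\gamma\quad(j\ne i).\tag{3}
$$
In both constructions, $\Theta$ consists of the parameters given by regular $g$ and $i\in[N]$. Arm $i$ is then the unique best arm, and all gaps are at least $0.4\gamma$. Let $\mathcal E_i$ be the event that $g$ is regular and arm $i$ is pulled at least $T/2$ times. For an algorithm that learns $\Theta$, Markov's inequality gives
$$
\mathbb P_i(\mathcal E_i)\ge0.95-o(1)\ge0.9.\tag{4}
$$

Let $\mathcal G_t$ be generated by the algorithm's random seed and the first $t$ rewards, so that $A_{t+1}$ is $\mathcal G_t$-measurable. Under every $\mathbb P_i$, the posterior of $\vartheta$ is Gaussian with covariance
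$$
\Sigma_t=(I+R_t)^{-1},\qquad R_t=\rho^2\sum_{t'\le t}z_{t'}z_{t'}^\top .
$$
Write $Q_t=I-\Sigma_t$.

**Lemma 1.** Let $0=P_0\preceq P_1\preceq\cdots$, where $P_t$ is a function of $A_1,\dots,A_t$. Let $\tau\le T$ be a stopping time such that
$$Q_t\preceq2P_t,\qquad P_t\preceq2I,\qquad \operatorname{tr}P_t\le s\qquad\text{for all }t\le\tau.$$
Let $\tau_i$ be the last $t\le\tau$ with $x_i^\top P_tx_i\le19s/d$. Then $\tau_i$ is a stopping time, and $\frac1N\sum_i\mathbb P_i(\tau_i<\tau)\le0.1$.

*Proof.* The process $P_t$ is predictable and monotone. So $\tau_i$ is a stopping time, and $\{\tau_i<\tau\}\in\mathcal G_{\tau_i}$. We use the usual change of measure (see Garivier et al., 2019).

Given $\mathcal G_{t-1}$, the next reward is Gaussian under both $\mathbb P_i$ and $\mathbb P_0$. Its variance is $1+\rho^2z_t^\top\Sigma_{t-1}z_t$ under both, and its means differ by $\rho\lambda z_t^\top\Sigma_{t-1}x_i$. By the Sherman–Morrison formula, the conditional relative entropy is $\frac{\lambda^2}2x_i^\top(Q_t-Q_{t-1})x_i$. Summing over $t\le\tau_i$,
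$$
\mathrm{KL}\big(\mathbb P_i|_{\mathcal G_{\tau_i}}\,\big\|\,\mathbb P_0|_{\mathcal G_{\tau_i}}\big)=\frac{\lambda^2}2\,\mathbb E_i\big[x_i^\top Q_{\tau_i}x_i\big]\le\frac{19\lambda^2s}d\le0.038k.
$$
Lemma 7(b), applied to $P_\tau$, shows that fewer than $d^3$ indices satisfy $\tau_i<\tau$ on any history. Hence $\frac1N\sum_i\mathbb P_0(\tau_i<\tau)\le d^3/N\le e^{-k/2}$.

Let $\bar p$ be the average in the statement. Data processing, joint convexity and the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ give $\bar p\,k/2\le0.038k+\log2$. Thus $\bar p\le0.1$ for large $d$. ∎

### A.2 The Reversible Instance

Take $\mathcal A=\{0,\pm x_1,\dots,\pm x_N\}$ and $\theta=\rho\vartheta$, so that $z_t=A_t$. With $c_0$ from Lemma 7, set
$$
c_1=\min\{1/500,\ c_0/2\},\qquad \lambda=k,\qquad s=\lfloor c_1d/k\rfloor,\qquad n=\lfloor1/(10\rho^2)\rfloor .
$$
For $k^2\le c_1d/2$ and large $d$, we have $s\ge k$ and (2). We apply Lemma 7 with $\ell=s+1$. The stated properties of $\Theta$ follow from (3).

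Call a pull of $\pm x_j$ *early* if it is among the first $n$ pulls of that pair. Define
$$
P_t=\frac1n\sum_{\text{early }t'\le t}A_{t'}A_{t'}^\top,\qquad W_t=\operatorname{tr}P_t,\qquad \tau=T\wedge\inf\{t:W_t=s\}.
$$
Thus $nW_t$ counts the early pulls. The next lemma holds however many other pulls have been made.

**Lemma 2.** For $t\le\tau$, we have $P_t\preceq1.1I$ and $Q_t\preceq2P_t$. If pair $j$ has been pulled fewer than $n$ times by time $t$, then $x_j^\top\Sigma_tx_j\ge1/2$.

*Proof.* The weights of the matrices $x_jx_j^\top$ in $P_t$ lie in $[0,1]$ and sum to at most the integer $s$. They are therefore a convex combination of indicators of sets of size at most $s$. Lemma 7(a) gives $P_t\preceq1.1I$.

Let $\mathcal H$ be the set of pairs pulled at least $n$ times, so $|\mathcal H|\le s$. Write $P_t=P'+P''$ with $P'=\sum_{j\in\mathcal H}x_jx_j^\top$. Let $\Pi$ be the projection onto the span of these arms. Lemma 7(a) gives $\Pi\preceq P'/0.9$. The remaining pairs contribute $R''=\rho^2nP''\preceq0.1P''$ to $R_t$. Now use the identity
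$$
v^\top Q_tv=\min_y\big\{\|y\|_2^2+(v-y)^\top R_t(v-y)\big\}
$$
with $y=\Pi v$. The pairs in $\mathcal H$ contribute nothing to the second term, so
$$
v^\top Q_tv\le\|\Pi v\|_2^2+2v^\top R''v+0.22\|\Pi v\|_2^2\le2v^\top P'v+0.2\,v^\top P''v .
$$
This proves $Q_t\preceq2P_t$. For $j\notin\mathcal H$, Lemma 7(a) applied to $\mathcal H\cup\{j\}$ gives $x_j^\top P'x_j\le0.01$. Hence $x_j^\top Q_tx_j\le0.02+0.22\le1/2$. ∎

### A.3 Counting Violations

By Lemma 2, Lemma 1 applies to $P_t$ and $\tau$.

**Step 1: There are many early pulls.** Suppose that $\mathcal E_i$ holds and $\tau_i=\tau$. Then $x_i^\top P_\tau x_i\le19s/d<1$, so pair $i$ has fewer than $n$ pulls by time $\tau$. It has at least $T/2\ge n$ pulls by time $T$. Therefore $\tau<T$ and $W_\tau=s$. By (4) and Lemma 1,
$$
\frac1N\sum_i\mathbb E_iW_{\tau_i}\ge0.8s.\tag{5}
$$

**Step 2: An early pull is either predictable or risky.** Fix $i$. Put $M_t=\mathbb E_i[\vartheta\mid\mathcal G_t]$, $\nu_t=\langle M_{t-1},A_t\rangle$ and $p_0=\mathbb P(\mathcal N(0,1)<-5\sqrt2)$. At an early pull $t\le\tau_i$, the posterior of $\langle\vartheta,A_t\rangle$ is Gaussian with mean $\nu_t$ and variance at least $1/2$. Considering the cases $|\nu_t|>4$ and $|\nu_t|\le4$ gives
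$$
1\le\frac{\nu_t^2}{16}+\frac1{p_0}\,\mathbb P_i\big(\mu(A_t)<-\rho\mid\mathcal G_{t-1}\big).\tag{6}
$$

**Step 3: Predictability is limited.** The action $A_t$ and the event that $t\le\tau_i$ is an early pull are $\mathcal G_{t-1}$-measurable. Optional sampling and Jensen's inequality give
$$
\frac1n\,\mathbb E_i\sum_{\text{early }t\le\tau_i}\nu_t^2\le\mathbb E_i\big[M_{\tau_i}^\top P_{\tau_i}M_{\tau_i}\big].
$$
Write $M_{\tau_i}=\lambda x_i+\bar g$, where $\bar g=\mathbb E_i[g\mid\mathcal G_{\tau_i}]$. By the law of total variance,
$$\mathbb E_i\|\bar g\|_2^2=\mathbb E_i\operatorname{tr}Q_{\tau_i}\le2\,\mathbb E_iW_{\tau_i}.$$
Since $x_i^\top P_{\tau_i}x_i\le19s/d$ and $P_{\tau_i}\preceq1.1I$, we obtain
$$
\mathbb E_i\big[M_{\tau_i}^\top P_{\tau_i}M_{\tau_i}\big]\le38k^2s/d+4.4\,\mathbb E_iW_{\tau_i}.\tag{7}
$$

**Step 4: Conclusion.** Let $Y_i\le ns$ count the early pulls up to $\tau_i$ with $\mu(A_t)<-\rho$. They are violations, because $\zeta\le\rho$. Summing (6), and using (7) with $k^2/d\le1/1000$,
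$$
\mathbb E_iY_i\ge np_0\big(0.725\,\mathbb E_iW_{\tau_i}-0.003s\big).
$$
By (5), the average over $i$ is at least $p_0ns/2$. For large $d$, irregular $g$ contributes at most $p_0ns/4$ to this average. Hence
$$\sup_\Theta\mathrm{Viol}\ge\frac{p_0ns}4\ge\frac{p_0c_1}{160}\cdot\frac{dk}{\gamma^2}.\qquad∎$$

## B Proof of the Upper Bound (Theorem 2)

Fix a survey with $|\mu|\le\gamma$. By the choice of $C_0$, each fixed polynomial in $d$ and $\Lambda$ that occurs below is at most $e^{\Lambda/10}$. The lists $S$ and $Z$ are irredundant by construction. Thus these lists, every harvest and every rank have size at most $n_0$.

### B.1 Good Event

A measurement misses its accuracy with probability at most $2e^{-\Lambda}$. The lemmas below introduce further exceptional events, and Section B.4 takes the union bound. Deterministic conclusions assume that no exceptional event has yet occurred.

**Lemma 3 (Screening).** A screen uses $O(\Lambda^3/b^2)$ pulls. A flagged arm has $|\mu|\ge b/2$, and its estimate has the correct sign. Except with probability $\Lambda e^{-\Lambda}$, a list $D$ passes only if $\sum_{u\in D}\mu(u)^2\le5\Lambda b^2|D|$.

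*Proof.* There are at most $\Lambda$ levels, each costing $O(\Lambda^2/b^2)$ pulls. The second claim follows from the accuracy $v/4$.

Suppose that more than a fraction $b^2/v^2$ of $D$ has $|\mu|\ge v$. Then level $v$ draws such an arm except with probability $e^{-\Lambda}$, and flags it. If no level has this property, the average of $\mu^2$ on $D$ is at most $b^2+\sum_v(2v)^2b^2/v^2\le5\Lambda b^2$. ∎

### B.2 Part I: A Successful Round Makes Progress

**Lemma 4 (Core).** Let $S$ and $Z$ be the lists at the start of a round, and let $E\subseteq\mathcal C$ satisfy $|E|\ge e^{-6k}|\mathcal C|$. If $S\cup Z\cup D$ covers $E$ and $|D|\le n_0$, then $|D|\ge k$. Moreover, $\mathrm{rk}(E)\ge\max\{k,m/3\}$.

*Proof.* We have $\log|\mathcal C|\ge\Psi(\mathcal C)\ge\Psi(U)\ge2k\Lambda$, since $6\log_2(1+n_0)\le\Lambda$. Hence $\log|E|\ge k\Lambda$.

By (9) below, each $a\in E$ can be written as $\sum_{u\in D}c_uu+a_0$ with $|c_u|\le1$ and $\|a_0\|_{S\cup Z}\le1$. Also, $\|u\|_{S\cup Z}\le\sqrt d\,e^{\Lambda/2}$ for every arm. Cut $[-1,1]$ into $\lfloor e^\Lambda\rfloor$ equal intervals. Two arms whose coefficients fall in the same intervals are at distance at most $2+4n_0\sqrt d\,e^{-\Lambda/2}\le3$. The separation of $U$ therefore gives $|E|\le e^{\Lambda|D|}$, so $|D|\ge k$. In particular, $\mathrm{rk}(E)\ge k$.

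Finally, $\Psi(E)\le\Psi(\mathcal C)$ gives $1+m\le2(1+\mathrm{rk}(E))$, so $m\le3\,\mathrm{rk}(E)$. ∎

In a real trial, Lemma 8 gives the following decomposition on $\pm\mathcal C$:
$$
X=\mu+\xi+\delta,\qquad |\delta|\le\sqrt d\,e^{-\Lambda/2}\gamma\le1/\beta,\qquad \operatorname{Var}\xi(a)\le1/q.\tag{8}
$$
Conditionally on the past, this $\xi$ has the same law as in a placebo trial.

**Lemma 5 (Spread).** In either kind of trial, the following holds except with probability $e^{2-\Lambda}$. Every $E\subseteq\mathcal C$ such that $\pm E$ has Gibbs mass at least $1/2$ satisfies $|E|\ge e^{-6k}|\mathcal C|$.

*Proof.* Let $F$ be $X$ or $\xi$. By (8),
$$\mathbb Ee^{2\beta F(a)}\le e^{2\beta\gamma+2+2\beta^2/q}\le e^{4k+2}.$$
So the uniform average of $e^{2\beta F}$ on $\pm\mathcal C$ is at most $e^{5k}$, except with probability $e^{2-k}\le e^{2-\Lambda}$. The average of $e^{\beta F}$ is at least $1$, because $F$ is odd. Cauchy–Schwarz now gives
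$$1/2\le G_F(\pm E)\le\big(e^{5k}|E|/|\mathcal C|\big)^{1/2}.\qquad∎$$

When a harvest ends, the covered arms form a symmetric set of Gibbs mass at least $1/2$. By Lemmas 4 and 5, a round that ends in Phase 2 adds at least $k$ arms to $Z$. A round that ends in Phase 3 adds at least $\max\{k,m/3\}$ arms to $S$, counting all of its trials.

Consequently there are at most $2n_0/k$ successful rounds. Moreover, the values of $m$ in rounds that end in Phase 3 sum to at most $3n_0$.

### B.3 Part II: Every Round Succeeds

Call a placebo harvest *clean* if all its arms have $|\mu|<b/2$. Call a real harvest *clean* if all its arms have $\mu\ge w/4-\zeta_0$. With accurate measurements, a clean harvest ends the round.

**Lemma 6 (Placebo dichotomy).** In each round, one of the available kinds of trial has the following property. Every trial of that kind yields a clean harvest with conditional probability at least $3/16$.

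*Proof.* A harvest makes at most $n_0$ draws, each conditioned on a set of mass above $1/2$. If the arms that would make it unclean have mass at most $1/(8n_0)$, it is clean with probability at least $3/4$.

Consider the event
$$\mathcal F=\big\{G_\xi\{\mu\ge w/2-\zeta_0\}\ge1/(16n_0)\big\}.$$
By (8), $G_X$ is $G_\xi$ reweighted by $e^{\beta(\mu+\delta)}$. On $\mathcal F$, therefore,
$$
G_X\{\mu<w/4-\zeta_0\}\le16n_0\,e^{2-\beta w/4}=16n_0\,e^{2-\Lambda/4}\le1/(8n_0).
$$
Real trials thus have the required property whenever $\mathbb P(\mathcal F)\ge1/4$. We now use that $\xi$ and $-\xi$ have the same law, and that $G_{-\xi}(a)=G_\xi(-a)$.

If $\zeta_0=w$, then $G_\xi\{\mu\ge0\}+G_{-\xi}\{\mu\ge0\}\ge1$ gives $\mathbb P(\mathcal F)\ge1/2$.

Otherwise $\zeta_0=0$ and $w=b$. We have
$$G_\xi\{|\mu|\ge b/2\}=G_\xi\{\mu\ge b/2\}+G_{-\xi}\{\mu\ge b/2\}.$$
If $\mathbb P(\mathcal F)<1/4$, this sum is below $1/(8n_0)$ with probability at least $1/2$. Placebo harvests are then clean with probability at least $3/8$. ∎

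The probability that $6\Lambda$ trials of that kind are run and none is clean is at most $(13/16)^{6\Lambda}\le e^{-\Lambda}$.

### B.4 Final Bounds

**Accuracy.** In *Finish*, the noise in $L^J_{y'}$ is at most $\gamma/32$ on all of $U$, except with probability $2e^{-\Lambda}$. Its bias is at most $\sqrt d\,e^{-\Lambda/2}\gamma\le\gamma/32$. By Lemma 3,
$$\sum_{u\in S\cup Z}(y_u-\mu(u))^2\le6\Lambda b^2n_0=18\gamma^2/\Lambda^2.$$
By Lemma 8, the term $L_y^{S\cup Z}(a-a')$ has error at most $3\sqrt{19}\,\gamma/\Lambda\le\gamma/16$. The total error is at most $\gamma/8$.

**Probability.** Until the first exceptional event, a survey contains only $\mathrm{poly}(d,\Lambda)$ rounds, trials and measurements. At most $T$ surveys start. For large $C_0$, some exceptional event occurs with probability at most $1/T$. This contributes $O(1)$ to both performance metrics.

**Violations.** Accepted arms have $\mu>-\zeta$. Using $1/w=k/(\Lambda\gamma)$, all other pulls are bounded as follows.

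| Source | Number of pulls |
|---|---|
| Screens (only when $w=b$) | $(2n_0/k)\cdot6\Lambda\cdot O(\Lambda^3/w^2)$ |
| Rejected arms (at most one per trial) | $(2n_0/k)\cdot6\Lambda\cdot O(\Lambda/w^2)$ |
| The lists $J$ in real trials | $6\Lambda q\cdot3n_0$ |
| Finish | $O(n_0k\Lambda/\gamma^2)$ |

The total is $O(\Lambda^3dk/\gamma^2)$. If $\log K\le3k\Lambda$, the survey goes directly to *Finish* and uses $O(n_0(\log K+\Lambda)/\gamma^2)$ pulls. In both cases the number of violations is
$$\tilde O\big(d\,\gamma^{-2}\min\{\log K,\sqrt d,\gamma/\zeta\}\big).$$

**Length.** Pulls of accepted arms add at most $(2n_0/k)\cdot6\Lambda n_0q+O(n_0\Lambda/b^2)$ steps. A survey therefore lasts $O(\Lambda^6d^2/\gamma^2)$ steps.

**The outer loop.** If $\max\hat\mu\le3\gamma/8$, then $\Gamma\le\gamma/2$. By reversibility $|\mu|\le\gamma/2$, which is the assumption of the next survey. So every survey has $\gamma\ge\Gamma$, and summing over dyadic $\gamma$ gives the violation bound.

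If $\max\hat\mu>3\gamma/8$, the set retained in step 3 contains the best arm. Each of its arms has $\mu>3\gamma/8-\gamma/4-\gamma/8=0$, so no further violation occurs.

Each survey pull has regret at most $2\Gamma$. The surveys thus cost
$$2\Gamma\min\{T,\tilde O(d^2/\Gamma^2)\}=\tilde O\big(\min\{d\sqrt T,d^2/\Gamma\}\big).$$
Since $\Delta_{\min}\le2\Gamma$, adding the regret in (1) completes the proof. ∎

## C Other Geometries (Theorem 3)

**(a)** Use Section A.1 with $\lambda=20\sqrt k$, $s=d/200000$ and $\ell=2$. For small $c$, condition (2) and the hypotheses of Lemma 7 hold. The arms are $0$ and the vectors $(x_j,1)/\sqrt2$, and $\theta=\sqrt2(\rho\vartheta,-\gamma/2)$. By (3), arm $i$ has mean in $[0.4\gamma,0.6\gamma]$, and every other nonzero arm has mean at most $-0.3\gamma$.

Let $n=\lfloor s/\rho^2\rfloor$, and let $\tau$ be the time of the $n$th nonzero pull, capped at $T$. Lemma 1 applies with $P_t=Q_t$, because $\operatorname{tr}Q_t\le\operatorname{tr}R_t\le s$ for $t\le\tau$.

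If arm $i$ has at least $\rho^{-2}$ pulls by time $\tau$, then $x_i^\top Q_\tau x_i\ge1/2>19s/d$. Also $\rho^{-2}\le T/2$. On $\mathcal E_i\cap\{\tau_i=\tau\}$, it follows that $\tau<T$ and that there are at least $n-\rho^{-2}\ge n/2$ violations. This event has average probability at least $0.8$, and $n=\Omega(dk/\gamma^2)$.

**(b)** Keep Algorithm 1 and replace its survey. Take an irredundant list $J$ covering $\mathcal A$ and screen it. If it passes, put $y=0$.

Otherwise a flagged arm, with the appropriate sign, gives an arm $u$ with $\mu(u)\ge b/2$. For each $a\in J$ in turn, measure $u$ and $(7u+a)/8$ to accuracy $b/100$, obtaining $r$ and $r'$. Record $y_a=8r'-7r$, whose error is at most $0.15b$. If $y_a\le-3r$, replace $u$ by $-a$.

The blended arm can be a violation only if $\mu(a)<-7\mu(u)$, and this forces a replacement. Any replacement has $\mu(-a)\ge3\mu(u)-0.18b\ge2\mu(u)$, so there are at most $\Lambda$ replacements. The survey therefore makes $O(\Lambda^3/b^2)=\tilde O(d/\gamma^2)$ violations and $\tilde O(d^2/\gamma^2)$ pulls.

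In both cases, Lemmas 3 and 8 show that $\hat\mu=L^J_y$ has error at most $\gamma/8$. The outer-loop argument of Section B.4 applies unchanged.

**(c)** We use a standard comparison with pure noise, also used by Meisami (2026). Draw $\theta$ uniformly from the sphere of radius $\gamma$. Stop at the $n$th nonzero pull or at time $T$, where $n=\lfloor d/(100\gamma^2)\rfloor$. Let $nW$ and $nY$ count the nonzero pulls and the violations up to this time. Learning implies that at least $T/2\ge n$ pulls are nonzero with probability at least $0.98$. Thus $\mathbb EW\ge0.98$.

Compare with the experiment in which $\theta$ has the same law but the rewards are pure noise. There $\mathbb E[Y-W/2]=0$ by symmetry. The relative entropy of its joint law of $\theta$ and the stopped history, with respect to the real one, is at most $n\gamma^2/(2d)\le1/200$. Since $|Y-W/2|\le1/2$, Pinsker's inequality gives $\mathbb EY\ge0.49-0.05$ in the real experiment. ∎

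## D Useful Technical Results

**Lemma 7 (Random code).** There is a universal $c_0>0$ such that the following holds for large $d$. Let $s\ge k\ge1$, and let $\ell\ge2$ be an integer with $\ell k\le c_0d$. There exist $N=\lfloor e^k\rfloor$ unit vectors $x_j\in\mathbb R^d$ such that:

(a) the Gram matrix of any set of at most $\ell$ of them is within $0.1$ of the identity in operator norm;

(b) for every $0\preceq P\preceq2I$ with $\operatorname{tr}P\le s$, fewer than $d^3$ indices satisfy $x_j^\top Px_j>19s/d$.

*Proof.* Draw the $x_j$ independently and uniformly from $\{\pm1/\sqrt d\}^d$.

Part (a) is the restricted isometry property (Baraniuk et al., 2008). For a fixed unit coefficient vector $v$, Bernstein's inequality gives $\big|\|\sum_jv_jx_j\|_2^2-1\big|\le1/20$ except with probability $2e^{-c'd}$, for a universal $c'>0$. Taking a $1/4$-net on each support bounds the failure probability by $2(9N)^\ell e^{-c'd}\le1/3$.

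For (b), fix $P$. Let $\sigma$ be a uniform sign vector and $g$ an independent standard Gaussian vector. Then
$$
\mathbb Ee^{\sigma^\top P\sigma/8}=\mathbb Ee^{\langle P^{1/2}g,\sigma\rangle/2}\le\mathbb Ee^{g^\top Pg/8}=\det(I-P/4)^{-1/2}\le e^{s/4}.
$$
Hence $\mathbb P(x_j^\top Px_j>18s/d)\le e^{-2s}$. The probability that $d^3$ indices exceed this threshold is at most $(Ne^{-2s})^{d^3}\le e^{-d^3}$. The set of admissible matrices contains a $1/d$-net in operator norm of size at most $(5d)^{d^2}$. A union bound over this net proves (b) with probability $1-o(1)$. ∎

**Lemma 8 (Covering).** In the coordinates of Section 3, suppose that $|\mu|\le\gamma$. For a list $J$ and a vector $a$, put $c_u=u^\top V_J^{-1}a$ and $z=e^{-\Lambda/2}V_J^{-1}a$. Then
$$
a=\sum_{u\in J}c_uu+e^{-\Lambda/2}z,\qquad \sum_{u\in J}c_u^2+\|z\|_2^2=\|a\|_J^2,\tag{9}
$$
and
$$
|L^J_y(a)-\mu(a)|\le\|a\|_J\Big(\sum_{u\in J}(y_u-\mu(u))^2+de^{-\Lambda}\gamma^2\Big)^{1/2}.
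$$
Every irredundant list has length at most $n_0=3d\Lambda$.

*Proof.* Expanding $V_JV_J^{-1}a$ and $a^\top V_J^{-1}V_JV_J^{-1}a$ gives (9). The error bound follows from Cauchy–Schwarz and $\|\theta\|_2^2\le d\gamma^2$.

The last claim is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Each element of an irredundant list more than doubles the determinant. A list of length $n_0$ would therefore give $2^{n_0}\le(1+n_0e^\Lambda)^d$, by the trace bound. This reads $8^\Lambda\le1+3d\Lambda e^\Lambda$, which is false for our choice of $\Lambda$. ∎
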